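# Two Families of Minors Decide the Hardness of MAP in Boolean Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal MAP is NP-hard in Bayesian network trees with three states per variable, and the Boolean case was left open even for trees. This article determines where hardness begins for Boolean variables, over all minor-closed classes of graphs. The problem is NP-hard if the class contains all chains of triangles or all fans with pendant leaves. For every other class it can be solved exactly in quasi-polynomial time. Under the Exponential Time Hypothesis this cannot be improved to polynomial time: we exhibit a class whose optimal running time is $b^{\Theta(\log b)}$ on inputs of size $b$.

**Keywords:** Bayesian and Markov networks, marginal MAP, graph minors, quasi-polynomial time.

## 1. Introduction

A Bayesian network (BN) describes a joint distribution as a product of local tables. The marginal *maximum a posteriori* (MAP) problem asks for the most probable states of some variables, given evidence, after the remaining *hidden* variables have been summed out. Small treewidth does not make this task easy. It is NP-hard in Boolean polytrees (Park, 2002; de Campos, 2011) and in trees with three states per variable (de Campos, 2020, Theorem 7). The latter paper asks what happens in trees with two states. We answer the two-state question for every class of graphs closed under minors, that is, under deleting vertices and deleting or contracting edges.

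We assume familiarity with treewidth and variable elimination. Throughout, $n\ge2$ is the number of variables and $b$ is the bit length of the input. The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{cm})$.

**Definition 1** *A Boolean network is a collection of non-negative rational tables, called potentials, over sets of two-state variables. Its distribution $p$ is their normalised product. Its graph joins two variables when they occur in a common potential. For a BN, the potentials are the conditional probability tables and the graph is the moral graph.*

**Definition 2** *Let $\mathcal C$ be a class of graphs. The input of Decision-MAP-2-$\mathcal C$ is a Boolean network with graph in $\mathcal C$, evidence $\mathbf e$, a set of unobserved MAP variables, and a rational $r$. The question is whether some configuration $\mathbf x$ of the MAP variables has $p(\mathbf x,\mathbf e)>r$.*

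**Definition 3** *The triangle chain $T_k$ is a path with $k$ edges together with, for each edge, a new vertex adjacent to both its ends. The leafy fan $F_k$ is a path on $k$ vertices together with a hub adjacent to all of them and one pendant leaf at each path vertex.*

*The class $\mathcal W_c$ consists of the graphs $G$ with a vertex $h$ such that, for every component $K$ of $G-h$, deleting at most $c$ edges turns $G[K\cup\{h\}]$ into a forest.*

The class $\mathcal W_c$ is minor-closed and contains every tree with $c$ added edges. The class $\mathcal W_4$ contains neither $T_9$ nor $F_6$.

**Theorem 4** *Let $\mathcal C$ be a minor-closed class of graphs.*

1. *If $\mathcal C$ contains every $T_k$ or every $F_k$, then Decision-MAP-2-$\mathcal C$ is NP-hard, even for BNs without evidence.*
2. *Otherwise it can be solved, and an optimal configuration found, in time $2^{(\log n)^{O(1)}}b^{O(1)}$, with constants depending on $\mathcal C$.*
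3. *For $\mathcal W_c$ with $c$ fixed, time $n^{O(\log n)}b^{O(1)}$ suffices. If $c\geq4$ and ETH holds, then time $b^{o(\log b)}$ does not suffice, even for BNs.*

This combines Theorems 6, 7 and 15. Unless every problem in NP has a quasi-polynomial algorithm, the condition in part 1 is therefore necessary and sufficient for NP-hardness. As a by-product, the algorithm is polynomial on forests. Table 1 places these results among the earlier ones.

Table 1: Complexity of marginal MAP.

| Structure | States | Result | References |
|---|---|---|---|
| unrestricted | 2 | NP$^{\rm PP}$-complete | Park and Darwiche (2004) |
| polytrees of treewidth 2 | 2 | NP-complete | Park (2002), de Campos (2011) |
| trees | 3 | NP-complete | de Campos (2020) |
| bounded treewidth | $O(1)$ | FPTAS | de Campos (2011) |
| all $T_k$, or all $F_k$ | 2 | NP-complete | Theorem 6 |
| minor-closed, omitting some $T_k$ and some $F_k$ | 2 | quasi-polynomial | Theorem 15 |
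| $\mathcal W_4$ | 2 | $b^{\Theta(\log b)}$ under ETH | Theorems 7, 15 |
| forests | 2 | in P | Theorem 15 |

Hardness on triangle chains is a variant of the known polytree result. The algorithm is also known in essence: it propagates sets of potentials and prunes them by convexity (Mauá and de Campos, 2012; de Campos, 2020). The new parts are the bounds on how many potentials survive, the fan obstruction, and the ETH lower bound.

Several ideas come from other work. The use of Jensen's inequality in Lemma 9 is the usual variational bound (see Liu and Ihler, 2013). Lemma 10 uses the additivity of planar Minkowski sums, as do Hrubeš and Yehudayoff (2021). Counting by repeated halving goes back to the bound of Gusfield (1980) for parametric shortest paths. Carstensen (1983) gave the corresponding lower bound, and Chillara et al. (2026) treat several parameters. Lemma 12 was suggested by the crossing lemma for ground states of Aubry and Le Daeron (1983). Its parameter $\kappa$ is a function of the eigenvalue ratio used by Weiss (2000) for single loops. The graph decomposition rests on the bridge-depth of Bougeret et al. (2020).

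## 2. Hardness of MAP on Triangle Chains and Leafy Fans

All our reductions use the fact that weakly coupled MAP leaves maximise a variance.

**Lemma 5** *Consider a Boolean BN with evidence $\mathbf e$ of positive probability, and let $\mathbb E$ denote expectation given $\mathbf e$. Let $\xi_1,\dots,\xi_m$ be rational-valued functions of at most two variables each, with $\mathbb E\xi_j=0$. Suppose we are given a rational $\theta$ and the rational coefficients of*
$$Q(\mathbf x)=\tfrac12\,\mathbb E\Big(\sum_j x_j\xi_j\Big)^2+(\text{an affine function of }\mathbf x),\qquad \mathbf x\in\{-1,1\}^m .$$
*In polynomial time one can add leaves $X_j$, whose parents are the arguments of $\xi_j$, and compute $r$ such that $p(\mathbf x|\mathbf e)>r$ if and only if $Q(\mathbf x)\ge\theta$. The same holds for $\mathbf x\in\{0,1\}^m$.*

**Proof** The last claim follows by an affine substitution. After moving constants into $\theta$, we have $Q=\sum_{i<j}\mathbb E[\xi_i\xi_j]x_ix_j+\sum_j\lambda_jx_j$. Let $D$ be a common denominator of $\theta$ and these coefficients, and let the integer $K\ge1$ bound all $|\xi_j|$ and $|\lambda_j|$. Put $\delta=1/(4D(1+2K)^m)$ and
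$$p(x_j|\text{parents})=\tfrac12\big(1+x_j(\delta\xi_j+\delta^2\lambda_j)\big).$$
Expanding the product of these tables in powers of $\delta$ gives
$$2^mp(\mathbf x|\mathbf e)=1+\delta^2Q(\mathbf x)+R,\qquad |R|\le\delta^3(1+2K)^m=\delta^2/(4D).$$
Since $Q(\mathbf x)-\theta$ is a multiple of $1/D$, we may take $r=2^{-m}\big(1+\delta^2(\theta-\frac1{2D})\big)$. ■

**Theorem 6** *Decision-MAP for Boolean BNs without evidence is NP-complete on the graphs $T_k$, and also on the graphs $F_k$.*

**Proof** Both families have treewidth at most two, which gives membership in NP. We reduce from partition: given positive integers $s_1,\dots,s_k$, decide whether $\sum_i s_ix_i=0$ for some $\mathbf x\in\{-1,1\}^k$. Put $m=k+2$ and let $J$ be uniform on $\{0,\dots,k+1\}$.

*Triangle chains.* The indicators $Y_i=[J\le i]$, for $0\le i\le k$, form a Boolean Markov chain. For $\xi_i=s_i(Y_i-Y_{i-1}-1/m)$,
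$$\tfrac12\,\mathbb E\Big(\sum_i x_i\xi_i\Big)^2=\frac1{2m}\sum_i s_i^2-\frac1{2m^2}\Big(\sum_i s_ix_i\Big)^2. \tag{1}$$
This reaches $\sum_i s_i^2/(2m)$ exactly at the solutions of partition. Lemma 5 produces a BN with moral graph $T_k$.

*Leafy fans.* Put $S=\sum_i s_i$ and $\eta=1/(2m^2S^2)$. Take a root $H$ with $p(H=0)=\eta$, and make it an additional parent of every node of a chain $U_1,V_1,\dots,U_k,V_k$.

- Given $H=0$, the chain has the law of $U_i=[J\ge i]$, $V_i=[J\le i]$, which is Markov.
- Given $H=1$, each variable has the same mean as under $H=0$, the pairs $(U_i,V_i)$ are independent, and the probability of $U_i=V_i=1$ is the smaller of the two means.

All means lie in $[1/m,1-1/m]$, so the covariance $\gamma_i$ of $U_i$ and $V_i$ given $H=1$ is at least $1/m^2$.

Let $Q(\mathbf x,\mathbf x')$ be half the variance of $\sum_i s_i(x_iU_i+x_i'V_i)$. Since the conditional means agree, $Q=\eta Q_0+(1-\eta)Q_1$, where $Q_h$ is the same quantity given $H=h$. Here $0\le Q_0\le S^2$, and $Q_1$ is a constant plus $\sum_i s_i^2\gamma_ix_ix_i'$.

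If $\mathbf x'\neq\mathbf x$, replacing $\mathbf x'$ by $\mathbf x$ raises $Q$ by at least $1/m^2-\eta S^2>0$. If $\mathbf x'=\mathbf x$, then $Q_1$ is a known constant and $Q_0$ equals (1), because $U_i+V_i=1+[J=i]$ given $H=0$. So $Q$ reaches a computable threshold exactly when partition has a solution. Lemma 5, applied to the centred variables $s_iU_i$ and $s_iV_i$, produces a BN with moral graph $F_{2k}$. ■

Replacing each pair $(Y_{i-1},Y_i)$ by the ternary variable $\operatorname{sign}(J-i)$ turns the first network into a tree. This recovers the hardness theorem of de Campos (2020), without evidence.

## 3. Decision-MAP-2-$\mathcal W_4$ is Not Polynomial under ETH

The next reduction simulates $k$ negatively correlated integer variables using $2^{O(k)}$ Boolean nodes. Each integer variable has a primary site and many copies. The copies cancel unwanted correlations.

**Theorem 7** *Under ETH, Decision-MAP-2-$\mathcal W_4$ cannot be solved in time $b^{o(\log b)}$, even for BNs.*

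**Proof** Under ETH, 3-SAT with $m$ clauses has no $2^{o(m)}$ algorithm (Impagliazzo et al., 2001). By the textbook reduction, subset sum with $k^2$ non-negative integers of $O(k^2)$ bits then has no $2^{o(k^2)}$ algorithm. Split the integers into $k$ groups of size $k$, and let $A_v$ be the set of subset sums of group $v$, for $0\le v<k$. The question is whether some $\tau_v\in A_v$ add up to the target $t^*$. It suffices to build an equivalent MAP instance in time $2^{O(k)}$.

Put $\varepsilon=2^{-2^{Ck}}$, for a large integer constant $C$, and $\eta=\varepsilon^{2k^2}$. In estimates involving $\varepsilon$, the symbols $O$ and $\Theta$ hide factors between $2^{-2^{C'k}}$ and $2^{2^{C'k}}$, with $C'$ independent of $C$. A higher power of $\varepsilon$ is thus negligible against a lower one.

*The network.* Take $k$ independent Markov chains, numbered $\ell=0,\dots,k-1$, each with positions $0,\dots,2^k$. Positions $1,\dots,2^\ell$ of chain $\ell$ are called *sites*. A site has *level* $v$ if its position is an odd multiple of $2^v$. Let $L_v$ be the set of all sites of level $v$. Its *primary* site $o_v$ is position $2^v$ of chain $v$. Its other sites, the *copies*, lie in chains $\ell>v$.

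The variable $\xi_j$ at position $j$ takes the two values $\sigma_j$ and $-1/\sigma_j$, with probabilities $1/(1+\sigma_j^2)$ and $\sigma_j^2/(1+\sigma_j^2)$. Its first three moments are $0$, $1$ and $\sigma_j-1/\sigma_j$. We take $\sigma_j=(1+\varepsilon^v)^{\pm1}$ at sites of level $v$, with signs chosen below, and $\sigma_j=1$ elsewhere. The transitions are
$$p(\xi_{j+1}|\xi_j)=p(\xi_{j+1})\,(1+\xi_j\xi_{j+1}/4).$$
They are valid because $|\xi_j|\le2$, and they give $\mathbb E[\xi_j|\xi_i]=4^{-|i-j|}\xi_i$ within a chain.

Add a uniform root $H\in\{-1,1\}$ and put $\rho=4^{-2^k}$. For each chain add an evidence node whose parents are $H$ and the two ends of the chain. Its observed state has probability $(2+H(\xi_0\xi_{2^k}-\rho))/4$. The moral graph belongs to $\mathcal W_4$ and stays there when leaves are attached to sites. Also $p(\mathbf e)=2^{-k}$.

Given $\mathbf e$, the root is still uniform and each single chain keeps its prior law. The chains are independent given $H$ and $\mathbf e$. At a site, $\mathbb E[\xi_j|H,\mathbf e]=Hm_j$ with $m_j=\frac\rho2(\sigma_j-1/\sigma_j)$. Hence the sites have posterior mean zero and covariances
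$$C_{ij}=\begin{cases}4^{-|i-j|}&\text{in the same chain,}\\ m_im_j&\text{in different chains.}\end{cases}$$
At level $v$ we have $m_j=\pm\mu_v$, where $\mu_v=\Theta(\varepsilon^v)$ and the sign is ours to choose. Primary sites get the positive sign.

*The coefficients.* Put $B_v=\varepsilon^{v^2+v}$. For $v=k-1,\dots,0$ in turn, we choose the signs at level $v$ and numbers $a_i$ for $i\in L_v$.

Fix a chain $\ell>v$. Let $\Gamma$ be the submatrix of $(C_{ji})$ whose rows are its sites of level above $v$ and whose columns are its sites of level $v$. This matrix is square, with entry $R^{|2q-2p+1|}$ in row $q$ and column $p$, where $R=4^{-2^v}$. Subtracting $R^2$ times the original row $q-1$ from each row $q\ge2$ makes it triangular, with diagonal $R,R-R^3,\dots,R-R^3$. So $\Gamma$ is invertible, and its inverse has entries of $2^{O(k)}$ bits. Define $g$ by
$$(\Gamma g)_j=-m_j-\frac{\eta\mu_\ell}{B_vB_\ell}\,[j=o_\ell].$$
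The right side is $O(\varepsilon^{v+1})$, and therefore so is $g$. For the sites $i$ of level $v$ in this chain, give $m_i$ the sign of $g_i$ (either sign if $g_i=0$), and set
$$d_\ell=\sum_i g_im_i\ \ge0,\qquad a_i=\frac{B_vg_i}{1+d_\ell}.$$
After doing this for all $\ell>v$, choose $a_{o_v}$ so that $\sum_{i\in L_v}a_im_i=B_v$. All these numbers have $2^{O(k)}$ bits. Since $d_\ell=O(\varepsilon)$,
$$a_{o_v}=(1-O(\varepsilon))B_v/\mu_v=\Theta(\varepsilon^{v^2}),\qquad a_i=O(\varepsilon^{(v+1)^2})\ \text{ for copies } i\in L_v. \tag{2}$$

Write $w_{ij}=a_ia_jC_{ij}$. For a site $j$ of level above $v$ in chain $\ell$,
$$\sum_{i\in L_v}a_iC_{ij}=\frac{B_v(\Gamma g)_j}{1+d_\ell}+m_j\Big(B_v-\frac{B_vd_\ell}{1+d_\ell}\Big)=\frac{B_v\big((\Gamma g)_j+m_j\big)}{1+d_\ell}.$$
Consequently
$$\sum_{i\in L_v}w_{ij}=\begin{cases}-\eta(1+O(\varepsilon))&\text{if } j \text{ is primary},\\0&\text{if } j\text{ is a copy.}\end{cases} \tag{3}$$
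For a copy $i\in L_v$, the choice of signs and (2) give
$$w_{io_v}=|a_i|\,\Theta(\varepsilon^{v^2+2v}),\qquad \sum_j|w_{ij}|=|a_i|\,O(\varepsilon^{v^2+2v+1}), \tag{4}$$
where the sum runs over the copies in $L_v$ and all sites of higher level. For $j\in L_v$ put $c_j=\frac12\sum_{i\in L_v}w_{ij}$. By (4), $c_j\ge0$ for copies, and $c_{o_v}\ge a_{o_v}^2/2\ge\eta$.

*The objective.* List $A_v$ as $0=\alpha_0<\alpha_1<\cdots$. Give each $j\in L_v$ variables $x_{jq}\in\{0,1\}$, for $1\le q<|A_v|$, and put
$$t_j=\sum_qx_{jq}(\alpha_q-\alpha_{q-1}),\qquad u_j=\sum_qx_{jq}(\alpha_q^2-\alpha_{q-1}^2).$$
Both are integers, and $u_j$ is the integral of $2s\,ds$ over a subset of $[0,\infty)$ of length $t_j$. So $u_j\ge t_j^2$, with equality exactly when the ones among the $x_{jq}$ form a prefix. The prefixes give exactly the values $t_j\in A_v$. Write $\tau_v=t_{o_v}$ and define
$$Q=\tfrac12\sum_{i,j}w_{ij}t_it_j-\sum_jc_ju_j+\eta\sum_v\big(t^*\tau_v-\tfrac12u_{o_v}\big)-\tfrac\eta2(t^*)^2 .$$
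The first term is $\frac12\mathbb E(\sum_ja_jt_j\xi_j)^2$ and the others are affine, so Lemma 5 applies. Rearranging and using (3),
$$Q=-\tfrac\eta2\Big(\sum_v\tau_v-t^*\Big)^2-\sum_jc_j(u_j-t_j^2)-\tfrac\eta2\sum_v(u_{o_v}-\tau_v^2)+\Psi+O(\varepsilon\eta),$$
where
$$\Psi=\sum_v\Big(-\tfrac12\sum_{\{i,j\}\subseteq L_v}w_{ij}(t_i-t_j)^2+\sum_{i\in L_v}\ \sum_{j\text{ of level}>v}w_{ij}(t_i-\tau_v)t_j\Big).$$

Every non-zero term of $\Psi$ at level $v$ involves a copy $i\in L_v$ with $t_i\ne\tau_v$. Charge the term to such a copy. The term for $\{i,o_v\}$ is at most $-w_{io_v}/2$, and by (4) it outweighs the other terms charged to $i$. Hence $\Psi\le0$, with equality when all copies agree with their primary sites.

A solution of subset sum, written as prefixes at all sites, therefore gives $Q=O(\varepsilon\eta)\ge-\eta/4$. If there is no solution, then every configuration has $\sum_v\tau_v\neq t^*$ or has $u_{o_v}>\tau_v^2$ for some $v$. In either case $Q\le-\eta/2+O(\varepsilon\eta)<-\eta/4$. Lemma 5 with $\theta=-\eta/4$ completes the reduction in time $2^{O(k)}$. ■

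## 4. Counting the Potentials that Survive Pruning

In this section all potentials are strictly positive and there is no evidence. Number the variables, call their states $0$ and $1$, and give a configuration the *rank* $\sum_j2^jx_j$. The *first* maximiser of a function is its maximiser of least rank.

**Definition 8** *For a set $U$ of variables, let $\partial U$ be the set of its neighbours outside $U$. Multiply the potentials that meet $U$ and sum out the hidden variables of $U$. Call the result $f_U(\mathbf x,\mathbf y)$, where $\mathbf x$ configures the MAP variables of $U$ and $\mathbf y$ configures $\partial U$.*

*A winner of $U$ is the first maximiser of $\sum_{\mathbf y}W(\mathbf y)f_U(\cdot,\mathbf y)$ for some non-zero $W\ge0$. The number of winners is $N(U)$.*

**Lemma 9** *(a) A winner of $U$ restricts to a winner of each subset of $U$. In particular, $N(U\cup U')\le N(U)N(U')$.*

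*(b) Each winner of $U$ is the first maximiser of the score $\sum_{\mathbf y}q(\mathbf y)\log f_U(\cdot,\mathbf y)$ for some probability vector $q$.*

**Proof** For (a), freeze the winner outside the subset and absorb all remaining factors and sums into $W$. For (b), let $\mathbf x$ win for $W$ and take $q(\mathbf y)\propto W(\mathbf y)f_U(\mathbf x,\mathbf y)$. By Jensen's inequality,
$$\log\frac{\sum_{\mathbf y} W(\mathbf y)f_U(\mathbf x',\mathbf y)}{\sum_{\mathbf y} W(\mathbf y)f_U(\mathbf x,\mathbf y)}\ \ge\ \text{score}(\mathbf x')-\text{score}(\mathbf x).$$
The left side is at most zero, and it is negative if $\mathbf x'$ has smaller rank. ■

**Lemma 10** *Let $U$ be a disjoint union of sets $U_i$ with $\partial U_i\subseteq\{v\}$, where $v\notin U$. Then $N(U)-1\le\sum_i(N(U_i)-1)$ and $N(U\cup\{v\})\le N(U)+1$.*

**Proof** The score of $U$ is the sum of the scores of the $U_i$, and $q$ ranges over a segment. By Lemma 9, we need only consider winners of each $U_i$. Each of these is first among them on an interval of the segment, so the choice in $U_i$ changes at most $N(U_i)-1$ times. This gives the first bound.

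If $v$ is hidden, the second bound follows from Lemma 9(a). If $v$ is a MAP variable, a winner is determined by the state of $v$, so there are at most two. ■

**Lemma 11** *Let $U$ be a disjoint union of possibly empty sets $U_1,Z_1,U_2,\dots,Z_{m-1},U_m$. Suppose each $Z_i$ is empty or a single MAP variable, and put $Z_0=Z_m=\emptyset$. Suppose each potential meets $U$ within a single set $Z_{i-1}\cup U_i\cup Z_i$. If $|\partial U|\le s$ and all $N(U_i)\le L$, then*
$$N(U)\le\big((8mL^2+1)(8m+1)^{\lceil\log_2 m\rceil}\big)^{2^s}.$$

**Proof** The score is a sum of $m$ terms. Term $i$ depends only on the configuration of $Z_{i-1}\cup U_i\cup Z_i$, and it is linear in $q$. Given $q$, we find the best combination of winners of the $U_i$ and states of the $Z_i$ in rounds, breaking ties by rank.

The first round selects the best winner of $U_i$ for each state of $Z_{i-1}\cup Z_i$, using at most $4mL^2$ comparisons in total. Each of the next $\lceil\log_2m\rceil$ rounds merges adjacent intervals in pairs. For each state of the two outer separators it selects the best state of the middle one, using at most $4m$ comparisons in total.

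Once the outcomes of earlier rounds are fixed, each comparison tests the sign of a fixed linear form in $q$. Any $h$ linear forms in dimension $D$ have at most $(2h+1)^D$ sign patterns. Multiplying over the rounds bounds the number of possible outputs. By Lemma 9, these include all winners. ■

We also use Lemma 11 with all $Z_i$ empty, to combine pairwise non-adjacent sets.

The difficult case is a hidden path whose two ends both interact with the rest of the network. We first treat it in matrix form, indexing rows and columns by $\{0,1\}$. Let $M_1,\dots,M_{m-1}$ be entrywise positive matrices with positive determinants. For each $i\le m$, let $D_i(1),D_i(2),\dots$ be a finite list of diagonal matrices with positive diagonals, in strictly increasing order of the ratio of entry $(1,1)$ to entry $(0,0)$. Put
$$A(\mathbf x)=D_1(x_1)M_1D_2(x_2)\cdots M_{m-1}D_m(x_m).$$
Call $\mathbf x$ *$\kappa$-optimal* if, for some entrywise positive $W$, it is the unique maximiser of $\operatorname{tr}(WA(\cdot))$ and
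$$\det(WA(\mathbf x))=\kappa\,\big(\operatorname{tr}WA(\mathbf x)\big)^2.$$

**Lemma 12** *If $\mathbf x$ and $\mathbf x'$ are $\kappa$-optimal for the same real $\kappa$, then there are no nine positions along which $x_i'-x_i$ strictly alternates in sign.*

**Proof** Let $W$ and $W'$ be the respective witnesses. Expand the two traces as sums over $\mathbf y\in\{0,1\}^m$ and normalise the terms. This gives distributions $P$ and $P'$ on a cycle of Boolean variables.

Let $J$ be a non-empty set of positions at which $\mathbf x$ and $\mathbf x'$ differ, and put $g_J=\prod_{i\in J}D_i(x_i')_{y_iy_i}/D_i(x_i)_{y_iy_i}$. Exchanging the choices on $J$ lowers both traces, so
$$\mathbb E_P[g_J]<1,\qquad \mathbb E_{P'}[1/g_J]<1. \tag{5}$$
For $J=\{i\}$, Jensen's inequality gives $\mathbb E_P\log g_J<0<\mathbb E_{P'}\log g_J$. Thus $P'(y_i=1)-P(y_i=1)$ has the sign of $x_i'-x_i$ whenever the latter is non-zero. Group the differing positions into maximal runs of equal sign, and suppose there are at least nine runs.

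*Step 1: cut where the marginals agree.* Let $i$ end a run and let $j$ begin the next. The product strictly between $D_i$ and $D_j$ is the same for $\mathbf x$ and $\mathbf x'$. Write it as $D\Pi$, with $D$ diagonal and $\Pi$ row-stochastic. Let $\pi$ be the stationary row vector of $\Pi$, and let $\lambda=\det\Pi\in(0,1)$. With $\Pi_t=tI+(1-t)\mathbf 1\pi$, we have
$$D\Pi=(D\Pi_t)\,\Pi_{\lambda/t}\qquad(\lambda\le t\le1).$$
The summation index between the two factors is a new Boolean variable. It equals $y_i$ when $t=1$ and $y_j$ when $t=\lambda$. By continuity, it has the same marginal under $P$ and $P'$ for some $t\in(\lambda,1)$. Both factors are then positive with positive determinants.

Insert such variables $z_0,\dots,z_7$ between the first nine runs. For $1\le k\le7$, let $X_k$ and $X_k'$ be the products along the arc from $z_{k-1}$ to $z_k$, which contains exactly one run. Let $X_0$ and $X_0'$ be the products along the rest of the cycle, scaled so that both traces equal one. For $1\le k\le 7$ put
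$$\beta_k=\frac{X_k(0,1)X_k(1,0)}{X_k(0,0)X_k(1,1)}\in(0,1),$$
and define $\beta_k'$ in the same way.

*Step 2: an inequality for each arc.* Fix $k$ and drop it from the notation. Let $p_{uv}$ and $p'_{uv}$ be the two laws of $(z_{k-1},z_k)$. We show that $\kappa<0$ and that
$$\frac{|\kappa|\beta}{(1-\beta)^2}>\tfrac12\min(p_{00},p_{11})\max(p_{01},p_{10}) \tag{6}$$
holds for the unprimed or for the primed quantities.

Put $g(u,v)=X'(u,v)/X(u,v)$. Applied to the run, (5) says that $\mathbb E_pg<1$ and $\mathbb E_{p'}[1/g]<1$.

If the run is positive, then $g$ increases in both arguments. To see this, change one $D_i$ at a time. Each change multiplies entry $(u,v)$ by a positive increasing function of the conditional odds of $y_i=1$ given the ends $u,v$. These odds increase in $u$ and $v$, because the products on both sides of $D_i$ have positive determinants. For a negative run, $g$ decreases in both arguments.

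By exchanging $\mathbf x$ and $\mathbf x'$ we may assume $\rho:=\beta/\beta'\ge1$. By swapping the names of the two states everywhere, which preserves (6), we may also assume that $g$ is increasing. Then
$$g(u,v)=g(0,0)\,\rho^{uv}e^{\lambda_1u+\lambda_2v},\qquad\lambda_1,\lambda_2\ge0.$$
The means of $u$ and $v$ agree under $p$ and $p'$. Reweighting $p$ by $\rho^{uv}$ does not lower them, and reweighting $p'$ by $\rho^{-uv}$ does not raise them. Jensen's inequality under the two reweighted laws therefore gives
$$1>\mathbb E_p[g]\,\mathbb E_{p'}[1/g]\ge\big(1+(\rho-1)p_{11}\big)\big(1-(1-1/\rho)p'_{11}\big).$$
This rearranges to
$$1<\rho<\frac{p'_{11}(1-p_{11})}{p_{11}(1-p'_{11})}. \tag{7}$$
So $\Delta=p'_{11}-p_{11}$ is positive. Equality of the marginals gives $p'_{00}=p_{00}+\Delta$, $p'_{01}=p_{01}-\Delta$ and $p'_{10}=p_{10}-\Delta$. Hence
$$p'_{00}(1-p'_{11})-p_{00}(1-p_{11})=p_{01}p_{10}-p'_{01}p'_{10}=\Delta(p_{01}+p_{10}-\Delta)>\Delta\max(p_{01},p_{10}). \tag{8}$$
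By (7) and (8),
$$\beta'p'_{00}p'_{11}>\beta p_{11}\,\frac{p'_{00}(1-p'_{11})}{1-p_{11}}>\beta p_{00}p_{11}. \tag{9}$$

Let $Y$ be the product along the complement of the arc. Then $p_{uv}=X(u,v)Y(v,u)$ and $\kappa=\det X\det Y$. Substituting for the entries of $Y$ yields
$$\frac{\kappa\beta}{1-\beta}=\beta p_{00}p_{11}-p_{01}p_{10}.$$
The primed identity holds with the same $\kappa$. Subtracting the two and using (8) and (9),
$$-\kappa\,\frac{\beta-\beta'}{(1-\beta)(1-\beta')}>\Delta\max(p_{01},p_{10}).$$
Thus $\kappa<0$. Moreover $1-\beta'>1-\beta$, and (7) gives $\beta-\beta'<\beta\Delta/(p_{11}(1-p_{11}))$. Since $p_{11}(1-p_{11})\ge\frac12\min(p_{00},p_{11})$, inequality (6) follows.

*Step 3: at most three arcs satisfy (6) under $P$.* Let $\omega_k$ be the probability that $z_0,\dots,z_{k-1}$ are all $0$ and $z_k,\dots,z_7$ are all $1$. Let $\bar\omega_k$ be the probability of the complementary pattern. With products over $1\le j\le7$,
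$$\omega_k\bar\omega_k=\beta_k\,X_0(0,1)X_0(1,0)\prod_jX_j(0,0)X_j(1,1),$$
$$\kappa=\det X_0\prod_j(1-\beta_j)X_j(0,0)X_j(1,1).$$
As $\kappa<0$, we have $|\det X_0|<X_0(0,1)X_0(1,0)$. Therefore $|\kappa|\beta_k\le\omega_k\bar\omega_k\prod_j(1-\beta_j)$. Set aside one index with largest $\beta_j$. For every other $k$, the left side of (6) is then at most $\omega_k\bar\omega_k$.

Put $\nu_k=\min(\omega_k,\bar\omega_k)$. On arc $k$ we have $p_{01}\ge\omega_k$ and $p_{10}\ge\bar\omega_k$. For each $j\ne k$, one of the two patterns of index $j$ contributes to $p_{00}$ and the other to $p_{11}$. So $\min(p_{00},p_{11})\ge\sum_{j\neq k}\nu_j$. Inequality (6) now forces $\nu_k>\frac12\sum_{j\ne k}\nu_j$, that is, $3\nu_k>\sum_j\nu_j$. At most two indices have this property, which makes three with the index set aside.

The same count holds under $P'$. This accounts for at most six of the seven arcs, contradicting Step 2. ■

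**Lemma 13** *Let $v_1,\dots,v_m$ be a path, and let $U$ be a disjoint union of sets $U_i\ni v_i$ with $N(U_i)\le L$. Suppose that the path edges are the only edges between different $U_i$, and that every edge leaving $U$ does so at $v_1$ or $v_m$. Then $N(U)\le(2mL)^{1+9\lceil\log_2m\rceil}$.*

**Proof** For each winner $x_i$ of $U_i$, multiply the potentials contained in $U_i$ and sum out its hidden variables other than $v_i$. View the result as a diagonal matrix $D_i(x_i)$ indexed by the state of $v_i$. If $v_i$ is a MAP variable, the entry of the state not chosen is zero. Let $M_i$ be the entrywise product of the potentials with scope $\{v_i,v_{i+1}\}$.

The remaining potentials meet $U$ only in $v_1$ and $v_m$, and can be absorbed into the weight. So each winner of $U$ is the first maximiser of $\operatorname{tr}(WA(\cdot))$ for some matrix $W\ge0$, and the maximum is positive.

Fix one such $W$ for each winner. Multiplying every $D_i(x_i)$ by $e^{-\epsilon\operatorname{rank}(x_i)}$, for small $\epsilon>0$, makes all winners unique maximisers. Uniqueness survives small perturbations. We may thus assume that all witnesses and diagonals are positive, that the ratios in each list are distinct, and that the $M_i$ are non-singular. Renaming the states of $v_2,v_3,\dots$ in turn makes all $\det M_i$ positive. After sorting the lists, every winner is $\kappa$-optimal for some $\kappa$.

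First fix $\kappa$, and encode each $\kappa$-optimal $\mathbf x$ as the set $\{(i,p):p\le x_i\}$. A set shattered by this family contains at most one pair for each $i$. A shattered set of size nine would therefore yield two configurations that contradict Lemma 12. By Sauer (1972), a family on $mL$ points that shatters no set of size nine has at most $\sum_{j\le8}\binom{mL}{j}\le K:=(2mL)^8$ members. The same bound holds on every subinterval of positions.

Now let $\phi(I)$ count the configurations of an interval $I$ of positions that are $\kappa$-optimal for some $\kappa$. The witnesses of a given configuration form a convex set on which $\kappa$ is continuous. Its values of $\kappa$ therefore form a real interval, which we call its *range*.

Split $I$ into halves $I_1$ and $I_2$. If $\mathbf x$ is $\kappa$-optimal on $I$, then both restrictions are $\kappa$-optimal. Indeed, absorbing the other half into $W$ only rotates the product, which preserves its trace and determinant. So $\phi(I)$ is at most the number of intersecting pairs of ranges, one from each half.

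Shrink the ranges to compact intervals without losing any of these intersections. In each intersecting pair, one range contains the left endpoint of the other. A point lies in at most $K$ ranges of each half. Hence
$$\phi(I)\le K\big(\phi(I_1)+\phi(I_2)\big).$$
Single positions have $\phi\le L$, so $N(U)\le L(2K)^{\lceil\log_2m\rceil}$. ■

To combine these lemmas we use the *bridge-depth* of Bougeret et al. (2020). It is zero for the empty graph and is the maximum over components for a disconnected graph. We need three facts from their Proposition 3.2 and Section 4.

- A connected graph has a subtree, possibly a single vertex, whose edges are all bridges and whose vertex deletion lowers the bridge-depth.
- Treewidth is at most bridge-depth.
- For each $t$, every simple graph of sufficiently large bridge-depth has disjoint connected vertex sets $S_1,\dots,S_t$ with at least two edges between each $S_i$ and $S_{i+1}$.

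Such sets with $t=2k$ give a $T_k$ minor. Two edges between $S_{2i-1}$ and $S_{2i}$ have different ends in one of these sets. Splitting that set into two connected parts, one for each end, produces a triangle of connected sets. Contracting the sets, and one edge between consecutive triangles, gives $T_k$. Thus graphs with no $T_k$ minor have bounded bridge-depth.

**Theorem 14** *For all $k,d,s$ there is $c$ with the following property. If the graph $G$ of the network has no $F_k$ minor, $G[U]$ has bridge-depth at most $d$, and $|\partial U|\le s$, then $N(U)\le2^{c(\log_2 n)^c}$.*

**Proof** Call a quantity *small* if it has a bound of this form. Smallness is preserved by a bounded number of products and applications of Lemmas 11 and 13. We use induction on $d$, for all $s$ at once. The case $d=0$ is trivial. By Lemma 11 we may assume that $G[U]$ is connected. If $S=\partial U$ is empty then $N(U)=1$, so assume that it is not.

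*Lobes.* Let $B_0$ be a tree of bridges of $G[U]$ whose deletion lowers the bridge-depth. Each remaining component has exactly one neighbour in $B_0$, as otherwise a bridge would lie on a cycle. Let $K_v$ be the union of the components adjacent to $v$. Since $\partial K_v\subseteq S\cup\{v\}$, the number $N(K_v)$ is small by induction.

Call $v\in B_0$ *attached* if $\{v\}\cup K_v$ has a neighbour in $S$. Let $B$ be the smallest subtree containing all attached vertices. For $v\in B$, its *lobe* $L_v$ is the component of $v$ after the edges of $B$ are deleted from $G[U]$. It consists of $v$, $K_v$, and some branches of $B_0$ with their sets $K_u$. No vertex in these branches is attached. Applying Lemma 10 from their leaves upwards gives
$$N(L_v\setminus K_v)\le1+n+\sum_uN(K_u).$$
So $N(L_v)$ is small.

*Paths of lobes.* Call $v\in B$ *thick* if $|L_v|\ge2$ or $\deg_Bv\ge3$. Call it *linked* if it is attached or $\deg_Bv\ge3$. Fix a path $R$ in $B$, and for $v\in R$ let $C_v$ be the component of $v$ after the edges of $R$ are deleted from $G[U]$. These components are disjoint. If $v$ is thick, then $|C_v|\ge2$. If $v$ is linked, then $C_v$ has a neighbour in $S$, because the leaves of $B$ are attached.

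Call a subpath *rich* if it contains a thick vertex and a different linked vertex. The path $R$ cannot have $sk$ disjoint rich subpaths. Otherwise $k$ of them would reach the same vertex of $S$ through their linked vertices. Extend these $k$ subpaths to a partition of $R$, and contract each part together with the component of its chosen linked vertex. The component of its chosen thick vertex supplies a pendant leaf. This gives an $F_k$ minor.

Scan $R$ and close a subpath as soon as it becomes rich. Delete the last vertex of each closed subpath. At most $sk$ segments remain, and none is rich. If a segment has both a thick and a linked vertex, then a single vertex is its only vertex of either kind, and we delete it too. We have deleted at most $2sk$ vertices, including all those of degree at least three in $B$. There remain at most $2sk$ segments, of two types.

- A segment with no thick vertex has singleton lobes. It is an induced path with at most $s+2$ outside neighbours. Lemma 11 applies, with its MAP variables as separators and $L=1$.
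- A segment with no linked vertex, together with its lobes, has edges to the rest of $G$ only at its two ends. Lemma 13 applies.

By Lemma 9(a), the union of the lobes along any path of $B$ has a small number of winners.

*The whole tree.* Root $B$ at a leaf, and let $U_v$ be the union of the lobes of $v$ and its descendants. Descend from $v$ to the first vertex $u$, possibly $v$ itself, that does not have exactly one child. Then $U_v$ consists of the lobes along this path and the sets $U_w$ for the children $w$ of $u$. The latter sets are pairwise non-adjacent, and their union has its boundary in $S\cup\{u\}$. By Lemmas 11 and 9(a), $N(U_v)$ is small if all $N(U_w)$ are. This recursion has depth at most $2sk+1$, since a path of $B$ has at most $2sk$ vertices of degree at least three. Hence $N(U)$ is small. ■

## 5. A Quasi-Polynomial Algorithm for MAP

The decomposition above is needed only in the analysis. The algorithm follows an ordinary elimination order.

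We first remove evidence and zeros. Replace each observation by a unary indicator potential on a hidden variable, and scale all tables to integers. If there are $t$ tables with entries at most $K$, add $1/(2^{n+1}t(K+1)^t)$ to every entry. The unnormalised value of each MAP configuration was an integer and rises by at most $1/2$. So every maximiser for the new network is a maximiser for the original one.

**Algorithm BooleanMAP**

1. Start with no sets, and process the variables in elimination order. At variable $v$, merge the current sets adjacent to $v$, two at a time, and then merge the result with $\{v\}$.
2. When merging two sets into $U$, take as candidates all pairs of their stored configurations. For $\{v\}$, use both states if $v$ is a MAP variable, and the empty configuration otherwise.
3. Compute $f_U(\mathbf x,\cdot)$ for each candidate by variable elimination. Store $\mathbf x$ if some $W\ge0$ with $\sum_{\mathbf y}W(\mathbf y)\ge1$ satisfies, for every candidate $\mathbf x'$,
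$$\sum_{\mathbf y}W(\mathbf y)\big(f_U(\mathbf x,\mathbf y)-f_U(\mathbf x',\mathbf y)\big)\ \ge\ [\operatorname{rank}(\mathbf x')<\operatorname{rank}(\mathbf x)].$$
4. After the last variable, merge the remaining sets and return the stored configuration.

**Theorem 15** *MAP in Boolean networks can be solved in time $2^{(\log n)^{O(1)}}b^{O(1)}$ on every minor-closed class that omits some $T_k$ and some $F_k$. The time is $n^{O(\log n)}b^{O(1)}$ on $\mathcal W_c$ for fixed $c$, and polynomial on forests.*

**Proof** All these classes have treewidth bounded by a constant $w$. An elimination order of width at most $w$ can then be found in polynomial time (Bodlaender, 1996). The current sets are the components of the graph induced by the processed variables, and each has at most $w$ neighbours. Intermediate unions have at most $w+1$ neighbours.

By induction and Lemma 9(a), the candidates include all winners. For any $W$, the first maximiser among the candidates is thus the first maximiser overall. Since $W$ can be scaled, Step 3 stores exactly the winners. The full set of variables has one winner, which solves MAP. Its probability in the original network can be computed by variable elimination and compared with $r$.

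All tables have entries of polynomial bit length, and Step 3 is a linear program. The running time is therefore polynomial in $b$ and in the largest $N(U)$ encountered. Theorem 14 gives the first claim. On a forest, eliminate children before parents. Lemma 10 then gives $N(U)\le n+1$ throughout.

For $\mathcal W_c$, we show that $N(U)\le n^{O(\log n)}$ whenever $|\partial U|$ is bounded. Removing $h$ from $U$ costs a factor of at most two. By Lemma 11, we may then assume that $U$ is connected and avoids $h$. All but at most $c+|\partial U|$ of the edges meeting $U$ belong to a fixed spanning tree of $G[U]$. Mark the ends in $U$ of the exceptional edges, and one arbitrary vertex of $U$. Let $B$ be the smallest subtree containing the marked vertices.

The rest of $U$ consists of trees hanging from $B$. By Lemma 10, each vertex of $B$ together with its hanging trees has at most $n+1$ winners. The tree $B$ has boundedly many marked or branching vertices, and deleting them leaves boundedly many paths. Lemma 13 applies to each such path with its hanging trees, and Lemma 9(a) gives the bound. ■

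## 6. Conclusion

With three states per variable, MAP is already NP-hard on trees. With two states, triangle chains and leafy fans are the only sources of NP-hardness among minor-closed classes, provided NP has no quasi-polynomial algorithms. On every class that omits a member of each family, convex pruning solves the problem exactly in quasi-polynomial time. Under ETH, the class $\mathcal W_4$ is neither polynomial nor NP-hard, so no dichotomy between P and NP-hardness exists for this problem.

We have not determined which classes on the quasi-polynomial side admit polynomial algorithms. Our results leave this open even for graphs with a single cycle. We also do not know whether the power of $\log n$ in Theorem 4 must grow with the class.
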